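# Quantum Convolution and Nonadditivity of Classical Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication through the channel that convolves its input with a fixed environment state of $n$ qudits. Fix any odd prime local dimension and any discrete convolution with a positive, invertible parameter matrix. We prove that there is a constant $c>0$ such that, for all large $n$, two environments give channels of classical capacity at most $e^{-cn}$ each, and at least $cn$ together. Both orders are optimal. The environments are mixed, correlated across their qudits, and not explicit. The main step is a simulation theorem: each such convolution reproduces the minimal output entropy of every Weyl channel, of any local dimension, in tensor product with every other channel, up to a fixed offset and an arbitrarily small error.

## I. Introduction

A beam splitter with one input held in a fixed state is a basic model of a noisy communication line. In continuous-variable systems with a thermal environment, Gaussian inputs attain its classical capacity, and entanglement between uses does not help [3].

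Bu, Gu and Jaffe [1,2] introduced a discrete-variable counterpart, the quantum convolution $\boxtimes$, for which stabilizer states take the place of Gaussian states. They bounded the Holevo capacity of the channel $\mathcal E_\sigma(\rho)=\rho\boxtimes\sigma$ by
$$n\log d-H(\mathcal M(\sigma))\le\chi(\mathcal E_\sigma)\le n\log d-H(\sigma),\tag{1}$$
where $\mathcal M(\sigma)$ is the mean state. Both ends of (1) are additive in $\sigma$. Later work showed that magic environments allow quantum communication [4], and evaluated the classical capacity for several families [5,6]. If $\sigma$ is a mixture of stabilizer states, then $\mathcal E_\sigma$ is entanglement breaking [6], so its capacity is additive [7].

Does additivity come from the convolution itself, or only from the stabilizer environment? We show that it fails for every convolution covered by (1).

### Summary of main results

Throughout, $d$ is an odd prime, the parameter matrix $G$ is positive and invertible, and $C$ is the regularized classical capacity.

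1. Convolutional channels simulate all Weyl channels as far as minimal output entropy is concerned, up to an offset and an arbitrarily small error (Theorem 3). The two local dimensions are unrelated. For example, qutrit convolution simulates every multi-qubit Pauli channel.

2. There is $c=c(d,G)>0$ such that, for all large $n$, some $n$-qudit states $\sigma,\sigma'$ satisfy
$$C(\mathcal E_\sigma),\ C(\mathcal E_{\sigma'})\le e^{-cn},\qquad C(\mathcal E_\sigma\otimes\mathcal E_{\sigma'})\ge cn.$$
Only the constants can be improved (Theorem 12).

3. Likewise, a single environment can give Holevo capacity at most $e^{-cn}$ for one use and at least $cn$ for two (Corollary 13).

For unrestricted channels, Hastings disproved additivity of $\chi$ [8]. Recent work gives constructive examples [9,10] and unbounded gaps [11]. Those examples are not convolutional, and they bound $\chi$, rather than $C$, from above.

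Convolution also presents a specific obstacle. For the balanced beam splitter, Parseval's identity shows that the output purity is proportional to the collision probability of the measurement $\{d^{-n}w(z)\sigma w(z)^\dagger\}_z$. Maximal collision probabilities are multiplicative, by conditioning. Hence the minimal output Rényi-2 entropy is additive in this case, although Theorem 12 applies to it.

Our proof draws on several earlier ideas:

- reductions between additivity questions [12], and the use of a maximally entangled input [13];
- conditioning on measured subsystems [14];
- collective modes in the quantum central limit theorem [15], and the encoding of qubits in an oscillator [16];
- anticommutator estimates for fermions [17], and the spectral method for intersecting families [18];
- hashing by interpolation [19].

## II. Preliminaries

Logarithms are natural, $h$ is the binary entropy, and all systems are finite dimensional. Write $w(x)$, $x\in\mathbb Z_d^{2n}$, for the Weyl operators of [1], and $\Xi_\rho(x)=\operatorname{Tr}[\rho\,w(-x)]$. A *displacement* is conjugation by a Weyl operator. A *Weyl channel* on systems of any dimension $q\ge2$ is a mixture of displacements. For $q=2$ it is a *Pauli channel*.

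**Definition 1 (Convolutional channel [1]).** Let $G$ be an invertible $2\times2$ matrix over $\mathbb Z_d$ that is positive, meaning that no entry is zero. Let $U$ apply $(G^{-1})^T$ to each pair of computational labels. Then
$$\mathcal E_\sigma(\rho)=\rho\boxtimes\sigma=\operatorname{Tr}_2[U(\rho\otimes\sigma)U^\dagger].$$

There are invertible rescalings $S_1,S_2$ of the position and momentum coordinates such that
$$U^\dagger(w(x)\otimes I)U=w(S_1x)\otimes w(S_2x),\qquad\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(S_1x)\,\Xi_\sigma(S_2x).\tag{2}$$

Set $\Delta(\rho)=\log\dim-H(\rho)$, $H^*(\Phi)=\min_\rho H(\Phi(\rho))$ and $C(\Phi)=\lim_m\chi(\Phi^{\otimes m})/m$. We use four facts.

**(P1) Covariance.** By (2), displacing either input displaces the output, and all output displacements arise from each input. Hence a convolutional channel followed by a Weyl channel is convolutional. For convolutional channels, Weyl channels and their tensor products, $\chi=\log\dim-H^*$.

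**(P2) Flags.** A *flagged mixture* applies $\Phi_\omega$ with probability $p_\omega$ and gives $\omega$ to the receiver. For convolutional branches, realize it with the environment $\sum_\omega p_\omega|\omega\rangle\langle\omega|\otimes\sigma_\omega$. For Pauli branches, apply $X^\omega Z^u$ to extra qubits, with $u$ uniform.

In both cases the extra input is measured, and its value only relabels the flag. By convexity a fixed value is optimal in every tensor product, also for Rényi entropies of order greater than one. So both classes are closed under flagged mixtures. If the flag is uniform on its register, the output deficit $\Delta$ is the average deficit of the branches.

**(P3) Continuity [20].** For fixed $\dim A$, the conditional entropy $H(A|B)$ is uniformly continuous in trace norm, independently of $B$. In particular, mixing boundedly many states at mutual distance $o(1)$ raises their average entropy by $o(1)$.

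**(P4) King's theorem [21].** For a depolarizing channel $\mathcal D$ and any channel $\Omega$, we have $H^*(\mathcal D\otimes\Omega)=H^*(\mathcal D)+H^*(\Omega)$.

## III. Simulation of Weyl channels

**Definition 2 (Simulation).** A channel $\Phi'$ *$\varepsilon$-simulates* $\Phi$ if there is a real number $a$ such that, for every channel $\Omega$,
$$|H^*(\Phi'\otimes\Omega)-H^*(\Phi\otimes\Omega)-a|\le\varepsilon.$$

**Theorem 3 (Simulation theorem).** Let $d$ be an odd prime and $G$ be positive and invertible. For every Weyl channel $\Phi$, of any local dimension, and every $\varepsilon>0$, some convolutional channel on finitely many qudits $\varepsilon$-simulates $\Phi$.

Simulations compose, so this follows from Propositions 5 and 6. Both force the sender to supply a prescribed magic state.

### A. An entropic test for a magic state

**Lemma 4 (Test).** There are a pure one-qudit state $\psi_0$, an entanglement-breaking flagged mixture $\mathcal T$ of one-qudit convolutional channels, and constants $s_{\mathcal T}$ and $g,g'>0$ with the following properties.

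1. The function $\Xi_{\psi_0}$ has no zeros, and the channel $\sigma\mapsto\psi_0\boxtimes\sigma$ has positive quantum capacity.
2. With $e(\rho)=\min_z\big(1-\operatorname{Tr}[\rho\,w(z)\psi_0w(z)^\dagger]\big)$, every state satisfies
$$g\,e(\rho)\le H(\mathcal T(\rho))-s_{\mathcal T}\le g'e(\rho).$$

*Proof.* Exchanging the two inputs gives another convolution with no zero coupling. For any such convolution, the fixed state $\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle$ with $0<p<1/2$ gives positive quantum capacity [6, Theorems 1 and 10]. This is an open condition. Pure states whose characteristic function has no zeros are open and dense. So property 1 holds on a nonempty open set, in which we choose $\varphi$.

The displacements $\varphi_z$ of $\varphi$ form a basis of the Hermitian matrices. Write $\rho=\sum_za_z\varphi_z$ and set
$$p(\rho)=\sum_za_z^2\,(1-\operatorname{Tr}\rho\varphi_z).$$
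This cubic polynomial is displacement invariant and vanishes on the orbit of $\varphi$. Since $\sum_za_z=1$,
$$p(\rho)\ge d^{-2}\min_z(1-\operatorname{Tr}\rho\varphi_z).\tag{3}$$
In the variables $r(x)=\Xi_\rho(S_1x)$, $x\ne0$, invariance forces the labels in each monomial to sum to zero. Thus $p=p_0+\sum_xc_x|r(x)|^2+p_3$, with $c_x=c_{-x}$ and $p_3$ homogeneous of degree three.

Let $v(-x)=\overline{v(x)}$. For small $t>0$, define $\sigma_v$ by $\Xi_{\sigma_v}(S_2x)=tv(x)$ for $x\neq0$. Its channel is close to the completely depolarizing channel, and hence entanglement breaking. Taylor expansion gives, in the $C^2$ norm,
$$\Delta(\rho\boxtimes\sigma_v)=\frac{t^2}2\sum_x|v(x)r(x)|^2-\frac{t^3}6\sum_{x+y+z=0}k_{xyz}\,(vr)(x)(vr)(y)(vr)(z)+O(t^4).$$
Here $k_{xyz}$ is the real part of a $d$-th root of unity. It is nonzero because $d$ is odd.

The cubes $v^{\otimes3}$ span the real symmetric tensors, and signs can be absorbed into $v$. So a finitely supported positive measure on $v$ makes the integrated cubic term equal to $-t^3p_3$. Add pairs of atoms $\pm v$, each supported on a set $\{x,-x\}$, to arrange $\int|v(x)|^2=A-2tc_x$ for a fixed large $A$. These atoms do not affect the cubic term.

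Normalize the measure to obtain $\mathcal T$. Up to an additive constant and a positive factor, $H(\mathcal T(\rho))$ equals
$$\Upsilon(\rho)=\frac{Ad}{2t}(1-\operatorname{Tr}\rho^2)+p(\rho)+O(t).$$
By (3), the minima of $p$ on pure states are nondegenerate and form one orbit. The same holds for the invariant function $\Upsilon$ when $t$ is small. Let $\psi_0$ be its minimizer near $\varphi$.

If $\rho$ has top eigenstate $\psi$ with eigenvalue $1-s$, then $\Upsilon(\rho)\ge\Upsilon(\psi)+s$ for small $t$, and $e(\rho)\le e(\psi)+s$. This proves the lower bound. The gradient at $\psi_0$ has no matrix elements between $\psi_0$ and its orthogonal complement, so Taylor's theorem gives the upper bound. ∎

Realize $\mathcal T$ as a rank-one measurement with outcome $Y$, followed by a preparation. Suppose the qudits in a set $T$ are tested, with outputs $B_i$, and let $Z$ be any other system. The chain rule and data processing give
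$$H(B_TZ)\ge\sum_{i\in T}H(B_i|Y_{T\setminus i})+H(Z|Y_T).\tag{4}$$
The same inequality holds with groups of qudits in place of single qudits.

### B. Weyl channels of local dimension $d$

**Proposition 5.** Consider a flagged mixture on $k$ qudits in which each branch applies a Weyl channel to some of the qudits and a convolutional channel to the others. For every $\varepsilon>0$, it is $\varepsilon$-simulated by a convolutional channel.

*Proof.* Fix a branch with Weyl channel $\Theta$. Let the environment of the qudits on which $\Theta$ acts be maximally entangled with part of a $k$-qudit register $\hat R$. The rest of $\hat R$ is maximally mixed. Call the convolution output $B_0$.

By (2), the only Weyl operators on $B_0\hat R$ that can have nonzero expectation are $w(x)\otimes\overline{w(S_2x)}$. They pull back to $w(S_1x)$ and obey the same multiplication rule. So $B_0\hat R$ is unitarily equivalent to the input together with a maximally mixed system. By (P1), random displacements of the environment implement $\Theta$.

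Let $R$ denote the remaining outputs, including that of $\Omega$. Then $H(B_0\hat RR)$ is the desired branch entropy plus a constant. It remains to deliver $\hat R$ to the receiver.

By Lemma 4, for large $L$ we can encode $\hat R$ into $L$ environment qudits so that it can be recovered, with arbitrarily small error in diamond norm, after convolution with $\psi_0^{\otimes L}$. Call this output $B'$. The marginal of $\hat R$ is maximally mixed, so $H(B')$ is a constant. Moreover,
$$H(B_0B'R)-H(B_0\hat RR)=H(B')-k\log d+I(\hat R:B_0R)-I(B':B_0R).$$
By data processing and (P3), we can make the last difference lie in $[0,\varepsilon/2]$. Displacing $\psi_0^{\otimes L}$ changes none of these entropies.

Give the channel $M$ additional input slots of $L$ qudits each. A uniform flag $j$ selects the slot that carries $\hat R$. All other slots are tested. Putting $\psi_0$ in every qudit of every slot proves the required upper bound on $H^*$.

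For the lower bound, take any input. Condition on test outcomes in all slots other than $i$, take the maximum of $e$ over the qudits of slot $i$, and let $\bar e_i$ be its expectation. Apply the chain rule within that slot, starting with its worst qudit. This shows that a tested slot contributes at least $Ls_{\mathcal T}+g\bar e_i$ to (4). Here we have also conditioned on hypothetical outcomes in slot $j$, which can only decrease entropy.

If all qudits of slot $j$ have $e\le e_0$, the slot is within $O(\sqrt{Le_0})$ of a displaced $\psi_0^{\otimes L}$ in product with the rest. By (P3), replacing it by that state changes the average output entropy by at most $\varepsilon/2+K\bar e_j$, where $K$ is independent of $M$ and $\Omega$.

After averaging over $j$, the coefficient of each $\bar e_i$ is $g(M-1)/M-K/M$. It is nonnegative for large $M$, which proves the lower bound. ∎

### C. Changing the local dimension

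Near $\psi_0$, weak Weyl noise can imitate a small unitary rotation. On many copies, such rotations act as oscillator displacements, whose commutation phases are arbitrary.

**Proposition 6.** For every $\varepsilon>0$, every Weyl channel $\Phi$ on $k$ systems of dimension $q\ge2$ is $\varepsilon$-simulated by a channel of the form in Proposition 5.

*Proof.* For $x\in\mathbb Z^{2k}$, write $P_x=\bigotimes_jZ^{x_{2j-1}}X^{x_{2j}}$ in dimension $q$, and define $c(x,z)$ by $P_xP_z=c(x,z)P_{x+z}$. Write $\Phi=\sum_x\mu(x)P_x(\cdot)P_x^\dagger$. By randomly subtracting $q$ from coordinates, we may take $\mu$ finitely supported with mean zero.

Choose, in this order, a large multiple $K$ of $q$, a large $\theta$ with $e^{-2i\theta^2}=e^{2\pi i/q}$, and $M\to\infty$. Put $\eta=M^{-1/10}$. Asymptotic estimates refer to $M\to\infty$, and are uniform in $\Omega$ and in the input.

Take $k$ groups of $M$ qudits. Let $A_1,A_2,A_3$ be the Pauli matrices on a two-dimensional subspace, extended by zero, with $\psi_0$ the $+1$ eigenstate of $A_3$. For a site $i$ in group $j$, set
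$$u_{x,i}=e^{\mathrm ix_{2j-1}\theta A_1/\sqrt M}e^{\mathrm ix_{2j}\theta A_2/\sqrt M},\qquad U_x=\bigotimes_iu_{x,i}.$$
Let $\mathcal D(\rho)=(1-\eta)\rho+\eta I/d$, $\omega_0=\mathcal D(\psi_0)$ and $s_0=H(\omega_0)$.

Let $\mathcal N_{x,i}$ multiply characteristic functions by $\Xi_{u_{x,i}\omega_0u_{x,i}^\dagger}/\Xi_{\psi_0}$. It is a real, trace-preserving combination of displacements within $O(M^{-1/2})$ of $\mathcal D$. Every displacement has weight at least $\eta/d^2$ in $\mathcal D$, so $\mathcal N_{x,i}$ is a Weyl channel. Define
$$\mathcal K'=\sum_x\mu(x)\bigotimes_i\mathcal N_{x,i},\qquad\mathcal K=\sum_x\mu(x)\,\mathcal D^{\otimes kM}(U_x\cdot U_x^\dagger).$$

The simulating channel tests each site independently with probability $\eta$, flags the tested set $T$, and applies $\mathcal K'$ to the other sites.

We suppress $\Omega$ in the notation for outputs. For an input with marginals $\rho_i$, put $e_i=1-\operatorname{Tr}\rho_i\psi_0$ and $E=\sum_ie_i$. Since $h(e)\le e\log M+1/M$,
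$$\sum_iH(\rho_i)=O((1+E)\log M).\tag{5}$$

**Step 1: comparison of the two channels.** On any subset of the sites,
$$|H(\mathcal K'\rho)-H(\mathcal K\rho)|=o(1+\eta E).\tag{6}$$

To prove this, let $\mathcal A_{x,i}=u_{x,i}^\dagger\mathcal N_{x,i}(\cdot)u_{x,i}$. The Choi matrix of $\mathcal D$ is at least $\eta I/d$. So for some $\kappa=O(M^{-2/5})$ there are channels $\mathcal B,\mathcal B'$, depending on $x$ and $i$, with
$$\mathcal A_{x,i}=(1-\kappa)\mathcal D+\kappa\mathcal B,\qquad\mathcal D=(1-\kappa)\mathcal A_{x,i}+\kappa\mathcal B'.\tag{7}$$
All these channels send $\psi_0$ to $\omega_0$. For any channel $\mathcal B$ with this property, its output $B_i$ satisfies
$$0\le-\operatorname{Tr}[\mathcal B(\rho_i)\log\omega_0]-H(B_i|\text{rest})\le4de_i/\eta+2H(\rho_i).$$
Indeed, the middle expression is $D(\mathcal B(\rho_i)\|\omega_0)+I(B_i:\text{rest})$.

Expand each decomposition in (7) over the sites, use concavity, and replace one site at a time. This gives
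$$H\Big(\bigotimes_i\mathcal A_{x,i}\,\rho\Big)-H\Big(\bigotimes_i\mathcal D\,\rho\Big)=-\sum_i\operatorname{Tr}[(\mathcal A_{x,i}-\mathcal D)(\rho_i)\log\omega_0]+O(M^{-3/10}(1+E)).$$
Since $\mu$ has mean zero, $\mathbb E_x\mathcal A_{x,i}-\mathcal D=O(1/M)$. This map annihilates $\psi_0$, so the sum averages to $O(\sqrt{E/M}\log M)$.

It remains to compare the mutual informations between $x$ and the output. In the first expansion (7), all sites sent through $\mathcal B$ are in $\psi_0$, except with probability at most $\kappa E$. The outputs conditioned on $x$ therefore differ by $O(\sqrt{\kappa E})$. For $E\le\eta^{-2}$ apply (P3). For larger $E$, use that both mutual informations are at most $H(\mu)$. This proves (6).

**Step 2: two approximate identities.** Let $V$ be the dilation of $\mathcal D$ with Weyl Kraus operators, and let $F$ be its environment. We use the same letters for tensor powers. Unitary covariance gives $VU_x=(U_x\otimes U_x^F)V$. For bounded $x,z$ and unit vectors $\psi$ with $E=O(1/\eta)$,
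$$\|(U_xU_z-c(x,z)U_{x+z})\psi\|=o(1),\qquad\|(U_x^F-I)V\psi\|=o(1).\tag{8}$$

First, a rotation changes each $\sqrt{e_i}$ by $O(M^{-1/2})$, so it preserves the order of $1+E$. The group commutator of the two elementary rotations is $e^{-2\mathrm i\theta^2A_3/M}+O(M^{-3/2})$. Its $M$-th tensor power acts on $\psi$ as $e^{2\pi\mathrm i/q}$, with error $O(\sqrt{(1+E)/M})$. This proves the first identity.

For the second, let $A^F$ be the environment generator corresponding to $A=A_1$ or $A_2$. On one site, $V^\dagger A^FV=\eta A$. Also $V^\dagger(A^F)^2V=O(\eta)$, because $A^F$ annihilates the no-error vector. Within one group, $\langle(\sum_iA^{(i)})^2\rangle\le4M(1+E)$. Hence the collective environment generator, divided by $\sqrt M$, has second moment $O(\eta+\eta^2E)=o(1)$.

**Step 3: lower bound for $\mathcal K$.** For pure inputs with $E=O(1/\eta)$ and large $M$,
$$H(\mathcal K\psi)\ge kMs_0+H^*(\Phi\otimes\Omega)-\varepsilon/2.\tag{9}$$

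Dilate $\Omega$, with environment $R'$. The left side of (9) is the entropy of $XFR'$ in the vector $\sum_x\sqrt{\mu(x)}\,|x\rangle_XVU_x\psi$. Let $z$ range over $\{0,\dots,K-1\}^{2k}$, and define
$$W\psi=K^{-k}\sum_z|z\rangle\otimes U_z\psi,\qquad\pi_x|z\rangle=c(z-x,x)\,|z-x\bmod K\rangle.$$
Then $\pi_x\pi_y=c(x,y)\pi_{x+y}$. By the finite Stone–von Neumann theorem, each irreducible block of $\pi$ is $P$ times a character.

Let $\Phi_\pi$ apply $\pi_x$ with probability $\mu(x)$. Its complementary output is a mixture over these blocks. Concavity and (P4) therefore give
$$H^*(\Phi_\pi\otimes\mathcal D^{\otimes kM}\otimes\Omega)\ge kMs_0+H^*(\Phi\otimes\Omega).$$

Compare our state on $XFR'$ with the complementary output of this product channel on $W\psi$. By (8), $WU_x\psi$ and $\pi_xW\psi$ differ by $o(1)$ plus a boundary term of size at most $C_\mu K^{-1/2}$. The second identity in (8) then shows that the two states on $XFR'$ are close to the same order. By (P3), their values of $H(X|FR')$ differ by at most $\varepsilon/4$ for large $K$ and $M$.

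Each marginal on $FR'$ is a bounded mixture of conjugates, by unitaries $U_z^F$, of the marginal of $V\psi$. By (8) and (P3), their entropies differ by $o(1)$. This proves (9).

**Step 4: upper bound for $\mathcal K$.** There is an ensemble of pure inputs with average $E=O(1)$ and, for large $M$,
$$\mathbb E\,H(\mathcal K\psi)\le kMs_0+H^*(\Phi\otimes\Omega)+\varepsilon/2.\tag{10}$$

Let $\vartheta$ be an optimal pure input for $\Phi\otimes\Omega$, and form
$$\Theta[\vartheta]=K^{-k}\sum_z|z\rangle\otimes U_z|\psi_0\rangle^{\otimes kM}\otimes P_z^\dagger\vartheta.$$
Measure the first register in the Fourier basis, and the input system of $\Phi$ in the computational basis. Call the joint outcome $Y$. The remaining states form our ensemble, whose average $E$ is $O(1)$.

With the same errors as in Step 3, $U_x\Theta[\vartheta]$ equals $\Theta[P_x\vartheta]$ with the first register shifted by $-x$.

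For distinct $z$, the states $U_z\omega_0^{\otimes kM}U_z^\dagger$ have fidelity at most an absolute constant times $1/\theta$. Indeed, one of the observables $M^{-1/2}\sum_iA^{(i)}$ has variance at most one and means separated by at least $\theta$. So tracing out the channel output removes the cross terms in $z$, with arbitrarily small error when $\theta$ is large compared with $K^{2k}$.

The average over $z$ then completely depolarizes the input system of $\Phi$, and the Fourier outcome only puts phases on $X$. Thus, conditionally on $Y$ and on average, $XFR'$ is close to a product of two states. One is a fixed state of $F$. The other is the complementary output of $\Phi\otimes\Omega$ on $\vartheta$, up to these phases. By (P3),
$$H(X|FR'Y)\le H^*(\Phi\otimes\Omega)-H(R')+\varepsilon/4.$$
Finally, $H(FR'|Y)\le H(F)+H(R')$, and $H(F)=kMs_0+o(1)$ as in Step 3. This proves (10).

**Step 5: the tests.** Take the offset
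$$a=kM\big(h(\eta)+\eta s_{\mathcal T}+(1-\eta)s_0\big).$$

For the lower bound, start with a pure input and condition on $T$ and $Y_T$. Displace each untested site so that $e_i=e(\rho_i)$. This does not change the output entropy of $\mathcal K'$. Independence of the test choices gives
$$\mathbb E\sum_{i\in T}e\big(\rho_i^{Y_{T\setminus i}}\big)=\frac\eta{1-\eta}\,\mathbb E\sum_{i\notin T}e\big(\rho_i^{Y_T}\big).$$
By (4), the output entropy conditioned on $T$ is therefore at least
$$\mathbb E\big[\,|T|s_{\mathcal T}+g\eta E+H(\mathcal K'\rho^{Y_T})\big].$$

Replace $\mathcal K'$ by $\mathcal K$ using (6), and insert fresh copies of $\psi_0$ at the sites in $T$. Their rotated versions have fidelity $1-O(|T|/M)$ with the originals. By subadditivity and (P3), the insertion adds at most $\eta kMs_0+o(1)$ to the average entropy.

If $E\le2k\log q/(g\eta)$, apply (9). Otherwise, concavity and (P4) give
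$$H(\mathcal K\psi)\ge kMs_0+H^*(\Omega)\ge kMs_0+H^*(\Phi\otimes\Omega)-k\log q,$$
and half of the penalty $g\eta E$ covers the loss. The other half absorbs the part of the error in (6) proportional to $E$. So the total entropy is at least $a+H^*(\Phi\otimes\Omega)-\varepsilon$.

For the upper bound, use the ensemble in (10). Discarding the output of $\mathcal K$ at site $i$ lowers the entropy by at least $s_0-2H(\rho_i)$, as one sees by conditioning on $x$. Adding its test output raises the entropy by at most $s_{\mathcal T}+g'e_i$. By (5), the resulting average error is $O(\eta\log M)=o(1)$. Applying (6) on the untested sites completes the proof. ∎

## IV. Removing an offset by hashing

Let $\Delta_\alpha(\rho)=\log\dim-H_\alpha(\rho)$. For a convolutional or Pauli channel, put
$$C_\alpha(\Phi)=\sup_m\frac1m\max_\rho\Delta_\alpha(\Phi^{\otimes m}(\rho)).$$
By covariance, this is the regularized sandwiched Rényi Holevo capacity. Cheng and Tomamichel proved that the latter is continuous from above at order one for every finite-dimensional channel [22, Theorem 4]:
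$$\lim_{\alpha\downarrow1}C_\alpha(\Phi)=C(\Phi).\tag{11}$$

**Lemma 7 (Hashing).** Let $\Phi$ be a convolutional or Pauli channel on $n$ sites of prime dimension $q$. Let $0\le r\le2n$ be an integer, $1<\alpha\le2$ and $\alpha'=\alpha/(\alpha-1)$. There is a channel $\Phi^{[r]}$ of the same kind on $3n$ sites with
$$C(\Phi^{[r]})\le2\alpha'\exp\frac{C_\alpha(\Phi)-r\log q}{\alpha'}.$$
In any tensor product and for any input, replacing $\Phi$ by $\Phi^{[r]}$, with its extra input in a basis state, lowers the output deficit by at most $r\log q$.

*Proof.* Identify phase space with the field of size $q^{2n}$, and choose a uniform flag $a$ in this field. After $\Phi$, keep only the Weyl coefficients at those $x$ for which the first $r$ coordinates of $ax$ vanish. This operation averages at most $q^r$ displacements, which proves the last assertion.

Use normalized traces and densities, and write the flagged operation as $\mathcal H_0+\mathcal H_1$, where $\mathcal H_0$ keeps only the identity coefficient. Each nonzero $x$ survives with probability $q^{-r}$. So $\mathcal H_1^{\otimes j}$ has norm at most $q^{-rj/2}$ on $L^2$, and at most $2^j$ on $L^1$. By interpolation, its norm on $L^\alpha$ is at most $(2q^{-r/\alpha'})^j$.

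Expand over $m$ uses. The output density has $L^\alpha$ norm at most
$$\big(1+2q^{-r/\alpha'}e^{C_\alpha(\Phi)/\alpha'}\big)^m.$$
Since $\Delta_\alpha$ is $\alpha'$ times the logarithm of this norm, and $\Delta\le\Delta_\alpha$, the bound follows. ∎

## V. A pair of channels to simulate

Here we construct the Pauli channels to which we apply Theorem 3. Fermionic parity prevents a single Majorana mode from carrying information. We attach a different random family of Pauli operators to each mode, so that two modes can be correlated efficiently only when their families agree.

### A. The construction

Let $b$ be a large power of two, and set
$$N=b^{11},\qquad D=b^8,\qquad\beta=\sqrt b\log b.$$

**Lemma 8 (Random families).** For large $b$, there are Hermitian Pauli operators $P_{l,i}$ on $\mathbb C^D$, for $l\le N$ and $i\le b$, distinct up to phase for each $l$, with the following properties. Let $\epsilon_l$ be the matrix of commutation signs in family $l$.

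1. $\|\sum_iP_{l,i}\otimes P_{l,i}\|\le\beta$ and $\|\epsilon_l\|\le\beta$.
2. In every state, $\sum_i\langle P_{l,i}\rangle^2\le b^{1/3}\log^2b$.
3. For $l\ne l'$, in every state, $\sum_{i,j}\langle P_{l,i}\otimes P_{l',j}\rangle^2\le\beta b^{1/3}\log^2b$.

*Proof.* Choose the operators independently and uniformly. Distinctness fails with probability at most $Nb^2/D^2=o(1)$. On each Bell vector, $\sum_iP_{l,i}\otimes P_{l,i}$ is a sum of independent signs with mean $\pm1/D$. Hoeffding's inequality gives the first bound.

We next use the following inequality. For adapted Hermitian matrices $X_i$ of dimension $K$ and norm at most one, with probability at least $1-e^{-u}$,
$$\sum_iX_i\le\sum_i\mathbb E_{i-1}(X_i+X_i^2)+(\log K+u)I.\tag{12}$$
Indeed, $\operatorname{Tr}\exp\sum_i(X_i-\log\mathbb E_{i-1}e^{X_i})$ is a supermartingale by Lieb's concavity theorem [23]. Apply Markov's inequality and $\log\mathbb Ee^X\le\mathbb E(X+X^2)$. We take $u=30\log b$.

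Let $r_i$ be row $i$ of the strictly lower triangular part of $\epsilon_l$. When the earlier operators are distinct, $\mathbb E_{i-1}r_ir_i^T\le I$. Applying (12) to $r_ir_i^T/b$ gives $\|\epsilon_l\|=O(\sqrt{b\log b})$.

Now fix Hermitian operators $V_j$, of dimension at most $D$, with $\|\sum_jV_j\otimes V_j\|\le v$. Put $f(P)=\sum_j\langle P\otimes V_j\rangle_\rho^2$. Then $f\le v$ and $\mathbb E_Pf\le v/D$.

On $R$ replicas, let $W_P$ be the average of $\sum_j(P\otimes V_j)^{\otimes2}$ over all pairs of replicas. Then $\|W_P\|\le v$, and in $\rho^{\otimes R}$,
$$\langle W_P\rangle=f(P),\qquad\langle W_P^2\rangle\le vf(P)+v^2\big/\tbinom R2.$$
To check the second bound, note that equal pairs contribute at most $v^2$ and disjoint pairs contribute $f^2$. Pairs sharing one replica contribute at most $\|\sum_j\langle P\otimes V_j\rangle P\otimes V_j\|^2\le vf$.

Apply (12) to $W_{P_{l,i}}/v$. Simultaneously for all $\rho$,
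$$\sum_if(P_{l,i})\le v\Big(2b/D+b\big/\tbinom R2+2R\log D+u\Big).$$
Take $R=\lceil b^{1/3}\rceil$. The choice of a single $V=1$ gives property 2, and $V_j=P_{l',j}$ gives property 3. A union bound finishes the proof. ∎

Take $N$ Majorana operators $\gamma_l$ on $N/2$ qubits, and one register $\mathbb C^D$ for each $l$. Put $\Gamma_{l,i}=\gamma_l\otimes P_{l,i}$. For a uniform flag $(i_1,\dots,i_N)$, let $\Gamma_S$ be the ordered product of the $\Gamma_{l,i_l}$ with $l\in S$.

Define $\Lambda_\lambda$ to multiply $\Gamma_S$ by $\lambda^{|S|}$ for even $|S|$, and to annihilate all other Pauli operators. Each branch is a Pauli channel: flip each $\gamma_l$ with probability $(1-\lambda)/2$, then average over the Pauli operators that commute with all even $\Gamma_S$. Set
$$\lambda=\delta=b^{-2},\qquad\nu^2=\frac{\lambda^2b}{2\beta^2},\qquad J=\frac{N\lambda^2\nu^2}b=\frac{b^2}{2\log^2b}.$$

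**Lemma 9.** On a maximally entangled input, $\Lambda_\lambda\otimes\Lambda_\nu$ has output deficit at least $J/2-\log2$. Also, $C_2(\Lambda_\nu)\le J/4$.

*Proof.* Let $T$ be the set of sites where the two flags agree. The output is proportional to the even part of
$$\prod_{l\in T}\big(I+\lambda\nu\,\Gamma_{l,i_l}\otimes\overline{\Gamma_{l,i_l}}\big).$$
The Pauli operators in this product commute and are independent, so the full product has deficit at least $|T|\lambda^2\nu^2/2$. Taking the even part costs at most $\log2$. Now use $\mathbb E|T|=N/b$.

For the second claim, the operators $h_l=\sum_i\Gamma_{l,i}\otimes\Gamma_{l,i}$ commute. Since $\Gamma_S^\dagger=\mathrm i^{|S|}\Gamma_S$ for even $|S|$,
$$e^{\Delta_2(\Lambda_\nu\rho)}=\operatorname{Tr}\Big[\rho^{\otimes2}\operatorname{Re}\prod_l(I+\mathrm i\nu^2h_l/b)\Big].$$
The operator has norm at most $(1+\nu^4\beta^2/b^2)^{N/2}\le e^{J/4}$. This norm bound tensorizes. ∎

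### B. A bound for arbitrarily many uses

**Proposition 10.** Let $\Phi$ be the flagged mixture that applies $\Lambda_\lambda$ with probability $\delta$ and completely depolarizes otherwise, using a uniform flag. Then
$$C(\Phi)=O(\delta J\,b^{-1/6}\log^6b).$$

*Proof.* Consider any input to any number of uses. We may average it over fermionic parity in each use, since this does not change the output. Write $\langle\cdot\rangle$ for expectation in the averaged input. Jordan–Wigner strings make the Majorana operators of different uses anticommute without changing the retained products.

Order all sites, and call a site *active* if its use applies $\Lambda_\lambda$. For any set $S$ of active sites, the output expectation of $\Gamma_S$ is now $\lambda^{|S|}\langle\Gamma_S\rangle$.

**Step 1: one entropy increment.** Build the output by adjoining the active generators one at a time. At site $l$, let $\rho_+$ be the new state and $\rho_-$ its image under the sign flip of the new generator. The preceding state is $\bar\rho=(\rho_++\rho_-)/2$. It is positive definite because $\lambda<1$.

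Let $L$ solve $\bar\rho L+L\bar\rho=\rho_+-\rho_-$, and put $Q=\operatorname{Tr}\bar\rho L^2\le1$. Let $\mathsf F=\|\sqrt{\rho_+}\sqrt{\rho_-}\|_1$. Some measurement attains this fidelity, and its classical Fisher information is at most $Q$ [24]. Since $1-\sqrt{1-u^2}\le u^2$, we get $1-\mathsf F\le Q$. By Uhlmann's theorem and monotonicity of the Holevo quantity,
$$H(\bar\rho)-H(\rho_+)\le h\big((1-\mathsf F)/2\big)\le h(Q/2).\tag{13}$$

Condition on $l$ being active. Let $i$ be its flag and $\omega$ the earlier flags. By parity, $L=\mathrm i\Gamma_{l,i}O_{\omega,i}$, where $O_{\omega,i}$ is an odd Hermitian polynomial in the earlier active generators. Let $T_\lambda$ multiply degree-$j$ monomials by $\lambda^j$, and put
$$f_{\omega,i}=T_\lambda O_{\omega,i},\qquad f_i=\mathbb E_\omega f_{\omega,i},\qquad X=\sum_iP_{l,i}f_i,\qquad q=\sum_i\mathbb E_\omega Q.$$
The identities $Q=\operatorname{Tr}\rho_+L=\operatorname{Tr}\bar\rho L^2$ give
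$$q^2\le\lambda^2\langle X^2\rangle,\qquad q=\sum_i\mathbb E_\omega\langle T_\lambda(O_{\omega,i}^2)\rangle.\tag{14}$$

**Step 2: two expansions.** Our polynomials contain at most one generator from each site. Let $f[Y]$ be the part of $f$ whose monomials contain every site of $Y$. Put $\tau=\lambda^2/(1-\lambda^2)$.

The map $T_\lambda$ averages independent sign flips of mean $\lambda$. Parseval's identity for these signs gives $T_\lambda(O_{\omega,i}^2)=\sum_Y\tau^{-|Y|}f_{\omega,i}[Y]^2$. Thus
$$a(Y):=\sum_i\mathbb E_\omega\langle f_{\omega,i}[Y]^2\rangle\quad\text{satisfies}\quad\sum_Y\tau^{-|Y|}a(Y)=q.\tag{15}$$

By inclusion–exclusion, $\sum_Y(-1)^{|Y|}f[Y]f'[Y]$ keeps exactly the products of monomials with disjoint supports. For odd $f,f'$ it is antisymmetric in the two polynomials.

Let $\mathsf M=\mathbf 1\mathbf 1^T+\epsilon_l+\beta I$. Then $\mathbf 1\mathbf 1^T\le\mathsf M\le2bI$, and $\mathsf M_{ii'}=0$ whenever $P_{l,i}$ and $P_{l,i'}$ anticommute. Hence the positive operators
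$$\mathsf K(Y)=\sum_{i,i'}\mathsf M_{ii'}P_{l,i}P_{l,i'}f_i[Y]f_{i'}[Y]$$
satisfy $\sum_Y(-1)^{|Y|}\mathsf K(Y)=0$. Also $X^2\le\mathsf K(\emptyset)$ and $\langle\mathsf K(Y)\rangle\le2b\,a(Y)$. By (15),
$$\langle X^2\rangle\le\sum_s\langle\mathsf K(\{s\})\rangle+2b\tau^3q.\tag{16}$$

**Step 3: a single earlier site.** Fix $s$, and write $f_i[\{s\}]=\sum_j\Gamma_{s,j}E_{ij}$. The coefficients $E_\alpha$, with $\alpha=(i,j)$, are even and Hermitian and involve neither $l$ nor $s$.

Let $p_s=1$ if $s$ belongs to the same use as $l$, and $p_s=\delta$ otherwise. Site $s$ is active with flag $j$ with probability $p_s/b$. By Cauchy–Schwarz on this event, for $s\notin Y$,
$$e_s(Y):=\sum_\alpha\langle E_\alpha[Y]^2\rangle\le\frac{p_s}b\,a(Y\cup\{s\}).\tag{17}$$

We have $\mathsf K(\{s\})=B(E):=\sum_{\alpha,\alpha'}B_{\alpha\alpha'}E_\alpha E_{\alpha'}$, where
$$B_{(i,j),(i',j')}=\mathsf M_{ii'}\,P_{l,i}P_{l,i'}\otimes P_{s,j}P_{s,j'}.$$
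As a block matrix, $0\le B\le2b^2I$.

For real scalars $x_{ij}$, put $w_i=P_{l,i}\otimes\sum_jx_{ij}P_{s,j}$. If $s$ and $l$ belong to the same use, Lemma 8 gives
$$B(x)\le\Big(\sum_iw_i\Big)^2+2\beta\sum_iw_i^2\le\kappa\|x\|^2I,\qquad\kappa=3b^{5/6}\log^3b.$$
Set $\kappa_s=\kappa$ in this case and $\kappa_s=2b^2$ otherwise. Then $B'=\kappa_sI-B$ has norm at most $2b^2$. Its quadratic form is nonnegative on real scalars, and therefore on commuting Hermitian coefficients.

To obtain commuting coefficients, color the other sites independently and uniformly with the $b^2$ labels $\alpha$. Form $\tilde E_\alpha$ by keeping the monomials of $E_\alpha$ whose sites all have color $\alpha$, and multiplying those of degree $j$ by $b^{2j}$. These are even operators on disjoint sets of sites, so they commute. Averaging over colorings gives
$$\mathbb E\,\tilde E_\alpha\tilde E_{\alpha'}=\sum_Y(-1)^{|Y|}E_\alpha[Y]E_{\alpha'}[Y]\quad(\alpha\ne\alpha'),\qquad\mathbb E\,\tilde E_\alpha^2=\sum_Y(b^2-1)^{|Y|}E_\alpha[Y]^2.$$
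Insert these identities in $\mathbb E\,B'(\tilde E)\ge0$, and bound the terms with $Y\ne\emptyset$ using $\|B'\|$. We obtain
$$\langle\mathsf K(\{s\})\rangle\le\kappa_se_s(\emptyset)+4b^2\sum_{Y\ne\emptyset}b^{2|Y|}e_s(Y).$$

**Step 4: summation.** We have $p_s\kappa_s\le\kappa$ and $\tau\le2b^{-4}$. Also $j(b^2\tau)^{j-1}\le2b^2\tau$ for $j\ge2$. So (15) and (17) yield
$$\sum_s\langle\mathsf K(\{s\})\rangle\le\frac{\tau q}b(\kappa+16).$$
For large $b$, (16) now gives $\langle X^2\rangle\le2\kappa\tau q/b$. By (14), the average of $Q$ is $q/b\le4\kappa\lambda^4/b^2$.

There are on average $\delta N$ active sites per use. Summing (13) and using concavity of $h$ gives $C(\Phi)\le\delta N\,h(2\kappa\lambda^4/b^2)$, which is the claimed bound. ∎

**Corollary 11.** Some multi-qubit Pauli channels satisfy $\chi(\Phi\otimes\Psi)>C(\Phi)+C(\Psi)$.

*Proof.* Take $\Psi=\Lambda_\nu^{[r]}$ with $r=\lceil3J/(8\log2)\rceil$. Lemmas 7 and 9 give $C(\Psi)\le4e^{-J/16}$. Applied to the active branch of $\Phi$, they also give $\chi(\Phi\otimes\Psi)\ge\delta(J/8-2\log2)$. Both individual capacities are $o(\delta J)$ as $b\to\infty$. ∎

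## VI. The nonadditivity theorem

**Theorem 12 (Nonadditivity for every convolution).** Let $d$ be an odd prime and $G$ be positive and invertible. There is $c=c(d,G)>0$ such that, for all sufficiently large $n$, some $n$-qudit states $\sigma,\sigma'$ satisfy
$$C(\mathcal E_\sigma)\le e^{-cn},\qquad C(\mathcal E_{\sigma'})\le e^{-cn},\qquad C(\mathcal E_\sigma\otimes\mathcal E_{\sigma'})\ge\chi(\mathcal E_\sigma\otimes\mathcal E_{\sigma'})\ge cn.$$
These orders are optimal, since all $n$-qudit environments satisfy
$$C(\mathcal E_\sigma\otimes\mathcal E_{\sigma'})\le\min\big\{2n\log d,\ 2d^{2n}\big(C(\mathcal E_\sigma)+C(\mathcal E_{\sigma'})\big)\big\}.\tag{18}$$

*Proof.* Simulate the channels of Corollary 11 by convolutional channels $\mathcal E_1,\mathcal E_2$. Definition 2 allows us to replace one tensor factor at a time. By (P1), each capacity changes by a fixed offset, up to $\varepsilon$. The joint Holevo capacity changes by the sum of the two offsets, up to $2\varepsilon$. So for small $\varepsilon$ there is $\zeta>0$ with
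$$\chi(\mathcal E_1\otimes\mathcal E_2)=C(\mathcal E_1)+C(\mathcal E_2)+6\zeta.$$

Padding an environment with maximally mixed qudits changes none of these quantities. We may therefore assume that both channels act on $k$ qudits.

By (11), choose $1<\alpha\le2$ with $C_\alpha(\mathcal E_i)\le C(\mathcal E_i)+\zeta$. Apply Lemma 7 to $\mathcal E_i^{\otimes m}$ with
$$r_i=\big\lceil m(C(\mathcal E_i)+2\zeta)/\log d\big\rceil.$$
This is at most $2km$ for large $m$, because $6\zeta\le2k\log d$.

The resulting convolutional channels act on $3km$ qudits. Each has capacity at most $2\alpha'e^{-m\zeta/\alpha'}$. Their joint Holevo capacity is at least $2m\zeta-2\log d$. Taking $m=\lfloor n/(3k)\rfloor$ and padding proves the first assertion.

For (18), send an eigenstate of a Weyl operator through $\mathcal E_\sigma$. By (2) and Pinsker's inequality, $|\Xi_\sigma(x)|^2\le2\chi(\mathcal E_\sigma)$ for $x\ne0$. Hence
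$$\Delta(\sigma)\le\log\sum_x|\Xi_\sigma(x)|^2\le2d^{2n}C(\mathcal E_\sigma).$$
The upper bound in (1), applied to tensor powers, shows that the joint capacity is at most $\Delta(\sigma)+\Delta(\sigma')$. ∎

By additivity for entanglement-breaking channels [7], neither environment in Theorem 12 can be a mixture of stabilizer states.

**Corollary 13 (One use and two uses).** Under the same assumptions, after decreasing $c$, for all large $n$ some $n$-qudit state $\sigma$ satisfies $\chi(\mathcal E_\sigma)\le e^{-cn}$ and $\chi(\mathcal E_\sigma^{\otimes2})\ge cn$.

*Proof.* Use a uniform flag on one qudit to select between the two environments of Theorem 12. The one-use deficit is at most the larger of their Holevo capacities. In two uses, the required ordered pair occurs with probability at least $d^{-2}$, and all other branches have nonnegative deficit. ∎

## VII. Some open problems

1. Our environments are mixed, and the constant $c$ is not explicit. Can pure environments, or environments on a few qudits, violate additivity?
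2. Theorem 3 covers Weyl channels. Does convolution simulate every finite-dimensional channel in the sense of Definition 2?
3. What is the largest joint rate per qudit compatible with vanishing individual capacities? Does it depend on $G$?
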